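# Nearly Optimal Forced-Opening Cost for Sealed-bid Auctions of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed commitments keep a sealed-bid auction fair even when all bidders but one collude, because a withheld bid can be opened by force. In existing protocols, one bidder can trigger such an opening by walking away. The opening takes at least $\Delta$ sequential steps, where $\Delta$ is what an attacker can compute in one round. Earlier work asks who should pay for it. We ask how much has to be paid at all.

Fix the number of bidders and a finite set of bids, and let $r$ and $\Delta$ be sufficiently large. Assuming time-lock puzzles and constant-round secure computation with identifiable abort, we construct an $r$-round protocol that opens all bids with negligible fairness error. No coalition can trigger a forced opening with probability above $\tilde O(1/r)$, and the puzzles need to resist only $O(\Delta)$ steps. If they can also be solved in $O(\Delta)$ steps, the expected honest work is $\tilde O(\Delta/r)$. Conversely, every fair $r$-round protocol can be made to spend $\Omega(\Delta/r)$ steps in expectation. With $m$ bidders and $d$ possible bids, it can be made to spend $\Omega(\Delta)$ steps unless $r=\Omega(d^{\lfloor m/2\rfloor})$.

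## 1 Introduction

A sealed-bid auction requires that no bid depend on the others. Ordinary commitments do not ensure this, since a bidder can read her rivals' openings and then withhold her own. Timed commitments [1, 2] remove that option, and several blockchain auctions are built on them [3, 4].

Forced opening is expensive by design. A puzzle must outlast at least one round of attack, so solving it takes at least that much sequential work. Li, Tang, Chen, Deng and Xiao [5] showed that this expense affects the incentives of the auction. Charging bidders can break individual rationality, and charging the seller invites a bidder and a solver to collect the fee together. They aggregate all puzzles into one and design a market for solving it. Batching [6] and delay encryption [7] also reduce many openings to one. The last opening remains, which raises the question:

*Can an auction be completely fair while paying, even under attack, for only a small fraction of one forced opening?*

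Partially fair protocols [9–13] suggest that extra rounds should help. They release the outcome in a hidden round, so that only a well-timed abort does harm, and one would like to protect just that round with puzzles. With three or more bidders this is difficult. A coalition that receives a puzzle has thereby found the hidden round. It can also solve the puzzle while the remaining bidders recover from its abort. Puzzles that outlast the recovery would be about $r$ times harder, which cancels the saving.

Our results are as follows.

1. For a constant number of bidders and possible bids, we give a completely fair $r$-round protocol in which forced opening occurs with probability $\tilde O(1/r)$ against every coalition (Theorem 1). Its puzzles last a constant number of rounds, and it uses no penalties. It needs the two cryptographic assumptions of Appendix A and sufficiently large $r$ and $\Delta$.

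2. We prove that every fair $r$-round protocol can be forced into $\Omega(\Delta)$ work with probability $\Omega(1/r)$ (Theorem 2). Our protocol is therefore optimal up to polylogarithmic factors when puzzles are solvable in time linear in their hardness.

3. We prove that this probability is constant unless the number of rounds is exponential in the number of bidders (Theorem 2). For large auctions, the cost of the single opening that [5] procures is thus unavoidable, up to a constant factor.

The construction has two main steps. We first design a fair ending that contains at most one sealed value, at the price of giving some outcomes negative probability. We then absorb the negative weights into a long stretch of random noise. The result is asymptotic, and its constants are far too large for practice.

## 2 Model

Time-lock puzzles and secure computation with identifiable abort are recalled in Appendix A. The security parameter is $\lambda$, and $\tilde O$ hides powers of $\log\lambda$. The quantities $r$ and $\Delta$ are polynomially bounded in $\lambda$.

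### 2.1 Our Model for Bid Opening

**Bidder.** There are $m\ge2$ bidders. Bidder $i$ holds a bid $x_i$ from a finite set $X$ with $|X|\ge2$. The bidders communicate in $r$ synchronous rounds over an authenticated broadcast channel, after a setup that is independent of the bids. An honest bidder takes at most $\Delta/2$ steps in each round. She may take any polynomial time to compute her output.

**Coalition.** A non-uniform polynomial-time adversary controls a fixed set $C\subsetneq[m]$, and $H=[m]\setminus C$ is honest. The adversary may deviate arbitrarily, and it sees the honest messages of a round before sending its own. It has polynomially many processors but performs at most $\Delta$ parallel steps per round. We assume that running a program for $\Delta/8$ steps and comparing its output with a given vector fits within $\Delta/2$ steps.

**Solver.** Honest bidders may hand a long computation to a solver. We count it as their work in either case.

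As in [5], all bids become public. The task is then simultaneous broadcast [14].

**Definition 1 (Fair Opening).** A protocol is *fair* if the following hold for every adversary.

1. Except with negligible probability, all honest bidders output the same $z\in X^m$, and $z_H=x_H$.
2. For any two vectors of honest bids, the two distributions of $z_C$ have negligible statistical distance.

**Definition 2 (Cost).** The *cost* of a protocol is the expected total number of steps taken by honest bidders, in the worst case over adversaries and bids.

### 2.2 Incentive Properties

Any allocation and payment rule can be applied to $z$. By Definition 1, each deviation has the same effect as submitting random bids that are independent of the honest bids. Hence, for bounded utilities that depend only on the allocation and payments, every equilibrium of the auction remains an equilibrium up to a negligible gain. A bidder who quits may be assigned a substitute bid, so bids must be backed by funds.

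## 3 Sealed-bid Auction Protocol

In this section $m$ and $X$ are constants. Let $\ell=\Theta(r)$ be a power of two. All sets of bidders below are nonempty.

### 3.1 Scripts and Their Execution

For a set $V$, let $Z_V=\{z\in X^m:z_V=x_V\}$. A *script* for $V$ has three parts:

- a *value* $z\in Z_V$;
- a sequence of *tables*, each assigning a script to every $W\subsetneq V$;
- optionally, a *mark* $u\in X^{[m]\setminus V}$, which proposes other bids for the bidders outside $V$.

The *constant script* $D_V(z)$ has value $z$, no mark, and three tables equal to $(D_W(z))_W$. Every script that we use ends with the table $(D_W(z))_W$, where $z$ is its value.

Scripts are *sealed* before use, by treating every mark at every depth as follows. For a mark $u$ on a script for $V$, choose a uniform nonempty $K\subseteq V$. Replace the mark by one *note* for each $U\subseteq V$. This note is

- a fresh puzzle containing $u$ if $U=K$;
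- a fresh puzzle containing $\bot$ if $U\supsetneq K$;
- empty otherwise.

All notes of an unmarked script are empty.

The protocol appears in Figure 1. It uses distributions $J_W$ on scripts, depending only on $x_W$, that are defined in Section 3.3. Each step is a secure computation among the current set $V$. The adversary sees its outputs first, and then either *accepts* or *rejects*. A rejection names a corrupt member of $V$, who is expelled from $V$. To *share* an object among $W$ means to give the members of $W$ signed additive shares of it, padded to a fixed length.

> **Phase 1: Bid Collection.** Set $V=[m]$. The members of $V$ input their bids to a computation that samples an independent script from $J_W$ for every $W\subseteq V$, seals it, and shares it among $W$. After a rejection, repeat with the smaller $V$. The scripts of the proper subsets of $V$ form the *backup table*.
>
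> **Phase 2: Release.** The set $V$ runs its script in steps $i=1,\dots,\ell+3$.
> 1. Step $i$ shares each entry of table $i$ among its set. The last table is repeated once the script runs out. Step 1 also shares each note of the script among its set.
> 2. If the step is accepted, its table becomes the backup table.
> 3. If it is rejected, the smaller $V$ restarts Phase 2 with its script from the backup table.
> 4. When a set completes all steps, the value $z$ of its script is the *tentative outcome*. Each member reads $z$ from the script that she holds alone.
>
> **Phase 3: Audit.** Take in turn each script whose first step was accepted. The current set reconstructs its note from that script. After a rejection, the smaller set reconstructs its own note, and so on until a reconstruction is accepted.
>
> **Phase 4: Forced Opening.** Solve each nonempty note accepted in Phase 3, from the latest script to the earliest. If a note contains a mark $u$, overwrite the corresponding coordinates of $z$ with $u$. We then say that the mark *counts*. Output $z$.

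**Fig. 1.** The bid-opening protocol.

### 3.2 A Fair Ending with Negative Weights

For $y\in X^m$, let $y^V$ agree with $x$ on $V$ and with $y$ elsewhere. The script $Q_V(y)$ has value $y^V$, no mark, and the three tables

$$(Q_W(y))_W,\qquad (D_W(y^W))_W,\qquad (D_W(y^V))_W .$$

By induction, $Q_V(z)=D_V(z)$ for $z\in Z_V$.

A coalition learns nothing about the honest bids from the first two tables. It learns them from the third, and it can then reject and fall back on the second. The outcome becomes $y^W$ when it should be $y^V$. We correct this with marks.

A *site* of $Q_V(y)$ is either a position in its second table or, recursively, a site of an entry of its first table. A site $e$ thus holds $D_W(y^W)$ in the second table of a copy of $Q_A(y)$, for some $W\subsetneq A\subseteq V$. Let $Q^+_{y,e}$ be $Q_V(y)$ with this entry marked by the coordinates of $y^A$ outside $W$. Let $Q^-_{y,e}$ use those of $y$ instead. Put $c_e=2^{|W|}-1$. Writing $\delta$ for a point mass and taking $y$ uniform, define the signed measures

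$$g=\mathbb E_y\sum_e c_e\big(\delta_{Q^+_{y,e}}-\delta_{Q^-_{y,e}}\big),\qquad F=\mathbb E_y\,\delta_{Q_V(y)}+g. \tag{1}$$

We will show that $F$ is fair. Each of its scripts contains at most one mark, but $F$ is not a probability distribution.

### 3.3 Absorbing the Negative Weights

A script is *short* if it has exactly three tables, all entries of the first two are short, and the third is $(D_W(z))_W$ for its value $z$. The scripts in (1) are short. Let $k(\sigma)$ be the number of marks in $\sigma$, counted at all depths. Let the constant $S$ bound both the number of short scripts for any set and the sum of the absolute coefficients in (1).

**Parameters.** Put $\Lambda=\lceil\log^2\lambda\rceil$, $\alpha=\Lambda/\ell$, $h=1+\log_2\ell$ and $\theta_0=1$. For $n=1,\dots,m$, let

$$\varepsilon_n=\frac{\theta_{n-1}}{4h},\qquad B_n=2S|X|^m\left[\Big(1+\frac{h|X|^m}{\varepsilon_n}\Big)\Big(\frac2{\theta_{n-1}}\Big)^3\right]^{2^m},\qquad \theta_n=\frac1{8B_n|X|^m}.$$

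Finally, put $q=1000\Lambda^3B_m^2/\ell$. Every $B_n$ is polylogarithmic in $\lambda$, so $q=\tilde O(1/r)$. We take $r$ large enough that $q\le1/2$.

We define $J_V$ by induction on $n=|V|$, maintaining

$$J_V(\sigma)\ge\theta_{|V|}\,q^{k(\sigma)}\quad\text{for every short script }\sigma. \tag{2}$$

**Noise.** For each $W\subsetneq V$ and each dyadic interval $I\subseteq[\ell]$, choose independent uniform $a_{W,I}\in Z_W$ and $b_{W,I}\in\{\pm1\}$. We call these the *tilts*. For $i\in[\ell]$, set

$$P_{W,i}=J_W+\varepsilon_n\sum_{I\ni i}b_{W,I}\big(\delta_{D_W(a_{W,I})}-J_W\big).$$

Each $i$ lies in $h$ intervals. By (2), $P_{W,i}$ is therefore a probability distribution with $P_{W,i}\ge\frac34J_W$. Its average over the tilts is $J_W$. Given the tilts, draw *noise tables* $T_1,\dots,T_\ell$ with independent entries $T_i[W]\sim P_{W,i}$.

**Base experiment.** Draw the noise, a uniform $y\in X^m$, and $t=\min(\ell,3+G)$, where $\Pr[G\ge j]=(1-\alpha)^j$. Write $p_s=\Pr[t=s]$. The *base script* consists of $T_1,\dots,T_t$ followed by the tables of $Q_V(y)$. It has value $y^V$ and no mark of its own.

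**Reweighting.** Let $0\le s\le\ell-3$. Let $\sigma$ be a short script with value $z$, tables $\sigma_1,\sigma_2,\sigma_3$, and no mark of its own. Partition $\{s+4,\dots,\ell\}$ into a family $\mathcal I_s$ of at most $h$ dyadic intervals. Define

$$\Xi_W=1+\frac{|Z_W|}{\varepsilon_n}\sum_{I\in\mathcal I_s}b_{W,I}\,\mathbf 1[a_{W,I}=z],$$

$$R_{s,\sigma}=\frac{\mathbf 1[t\ge s+3]}{\Pr[t\ge s+3]}\cdot|X|^m\,\mathbf 1[y=z]\cdot\prod_{W\subsetneq V}\left(\Xi_W\prod_{i=1}^3\frac{\mathbf 1\big[T_{s+i}[W]=\sigma_i[W]\big]}{P_{W,s+i}(\sigma_i[W])}\right).$$

Weighting the base experiment by $R_{s,\sigma}$ will imitate $s$ noise tables followed by $\sigma$. Put $\omega_\sigma=q^{k(\sigma)}/(4B_n)$ and

$$\rho=1-\sum_\sigma\omega_\sigma R_{0,\sigma}+\sum_{s=3}^{\ell-3}p_s\sum_\sigma g(\sigma)R_{s,\sigma}. \tag{3}$$

Here $\sigma$ ranges over the short scripts for $V$ with no mark of their own.

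> 1. Choose each such $\sigma$ with probability $\omega_\sigma$.
> 2. With the remaining probability, choose the base script from the base experiment reweighted in proportion to $\hat\rho=\min(2,\max(0,\rho))$.
> 3. Independently, with probability $q$, give the chosen script a uniform mark.

**Fig. 2.** The distribution $J_V$. We write $J_V^\circ$ for the distribution before step 3.

Base scripts have at least six tables, so they are never short. The probability of each short script is therefore known exactly, and (2) holds.

## 4 Cost-Optimal Opening

### 4.1 Fairness Analysis

Fix a coalition $C$. In each step it learns a *message*, consisting of the objects shared among subsets of $C$ or, in an audit, the reconstructed note. It answers with a *decision*: accept, or name a bidder to expel. A *strategy* maps sequences of messages to decisions.

A strategy is *$\eta$-blind* if the following holds after every history. Fix any rule that gives the next $3m$ messages as a function of the decisions made meanwhile. The messages are fixed strings, except for one freshly generated puzzle. Then changing the content of that puzzle changes the distribution of these $3m$ decisions by at most $\eta$ in $\ell_1$ distance. Blindness is preserved when we fix a prefix of the history or a part of a message.

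**Lemma 1.** *Under Assumptions 1 and 2, let the puzzles have hardness $c_0(\Delta+p_0(\lambda,r))$ for a suitable constant $c_0$ and polynomial $p_0$. Then, up to negligible error, every adversary acts after Phase 1 as a mixture of $\eta$-blind strategies, with $\eta$ negligible. The joint distribution of the strategy, the surviving set and the corrupt bids does not depend on $x_H$.*

The audit lets a mark count with a probability that the coalition cannot influence.

**Lemma 2.** *Against an $\eta$-blind strategy, the output distribution changes by $O(\eta)$ if Phase 3 is replaced by this rule: a mark counts exactly when the first step of its script was accepted and its set $K$ equals $H$.*

From now on we use this rule. Let $V\supseteq H$, and let $\mu$ be a signed measure on scripts for $V$. In the *game for $\mu$*, the set $V$ starts Phase 2 with a script from $\mu$, and the backup entries are independent samples from the $J_W$. Only the backup entries with $W\supseteq H$ can ever be run.

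Let $\mathrm{Out}(\mu)$ be the joint law of the first decision and the final $z_C$, extended linearly in $\mu$. The *imbalance* $\mathrm{imb}(\mu)$ is the largest $\ell_1$ change in $\mathrm{Out}(\mu)$ caused by changing $x_H$, over all $x_C$ and all $\eta$-blind strategies. Put

$$\beta=\max_{j\in V\cap C}\mathrm{imb}(J_{V\setminus\{j\}}),$$

with $\beta=0$ if $V=H$. Let $N^s\circ\mu$ denote $s$ noise tables followed by a script from $\mu$.

**Lemma 3.** *For every $0\le s\le\ell$, we have $\mathrm{imb}(N^s\circ F)=O(\beta+\eta)$.*

**Lemma 4.** *Against every strategy, the base experiment weighted by $R_{s,\sigma}$ has the same $\mathrm{Out}$ as $N^s\circ\delta_\sigma$.*

**Lemma 5.** *Let $J_V^*$ be the sum of $\sum_\sigma\omega_\sigma\delta_\sigma$ and the law of the base script weighted by $\rho$. Then $\|J_V^\circ-J_V^*\|_1$ is negligible. The contribution of step 2 to $J_V^\circ$ is at most three times the base law. Moreover, $J_V$ can be sampled with negligible error in time polynomial in $\lambda$ and $r$.*

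The proofs are in Appendices B.1–B.5.

### 4.2 Protocol Cost

**Theorem 1.** *Fix $m$ and $X$, and suppose that Assumptions 1 and 2 hold. There are a constant $c$ and a polynomial $p$ such that, whenever $r\ge\log^c\lambda$ and $\Delta\ge r\,p(\lambda,r)$, there is a fair $r$-round protocol with the following properties.*

1. *Its puzzles have hardness $O(\Delta)$. Apart from solving them, the honest bidders take at most $p(\lambda,r)$ steps.*
2. *An honest bidder solves at most $m$ puzzles.*
3. *For every adversary, all bids and all large $\lambda$, the probability that any honest bidder solves a puzzle is at most $(\log^c\lambda)/r$.*

*In particular, if puzzles of hardness $\mathcal T$ are solvable in $O(\mathcal T)$ steps, the cost is $\tilde O(\Delta/r)$.*

The proof is in Appendix B.6. Suppose that the seller joins as a party with a dummy bid and pays a solver a fee $\Phi$ per puzzle. By Theorem 1, her expected fees are $\tilde O(\Phi/r)$, even if all bidders and solvers collude to raise them.

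### 4.3 Impossibility of Cheaper Opening

The lower bounds hold for every protocol in the model of Section 2, whatever cryptography it uses. Here $m$ and $X$ may grow with $\lambda$.

**Theorem 2.** *For every fair $r$-round protocol, some adversary and bids make the honest bidders take more than $\Delta/8$ steps with probability at least $\frac1{4r}-\mathrm{negl}(\lambda)$. If $r+1\le\frac14|X|^{\lfloor m/2\rfloor}$, the probability is at least $\frac16-\mathrm{negl}(\lambda)$. The cost is thus $\Omega(\Delta/r)$ in general, and $\Omega(\Delta)$ in the second case.*

The proof is in Appendix B.7. Its attacks only run the honest code and fall silent.

## 5 Conclusion and Future Directions

For auctions of fixed size, and under the conditions of Theorem 1, the optimal cost of complete fairness is $\Delta/r$ up to polylogarithmic factors. When the number of bid profiles is at least a constant multiple of $|X|\,r^2$, the cost is $\Omega(\Delta)$.

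We have not removed the polylogarithmic gap or found the right dependence on $m$. Our protocol also keeps bidders online, reveals all bids, and assumes that honest messages are not censored. Private losing bids, censorship, and verification by an outside contract remain to be studied.

# Appendix

## A Preliminaries

**Assumption 1 (Time-Lock Puzzles [1]).** For every sufficiently large polynomially bounded hardness $\mathcal T$, a puzzle can be generated in time $\mathrm{poly}(\lambda,\log\mathcal T)$ and solved in time $\mathrm{poly}(\lambda,\mathcal T)$. No non-uniform polynomial-time adversary that uses at most $\mathcal T$ parallel steps distinguishes puzzles with two given contents with non-negligible advantage.

Repeated squaring is the usual candidate with solving time $O(\mathcal T)$, when a step is a modular multiplication.

**Assumption 2 (Computation with Identifiable Abort).** For a constant number of parties, every efficient randomized function has a constant-round protocol that realizes the following ideal call in the universal composability framework [15], against any static coalition. The adversary receives its outputs. It then either releases the honest outputs or names a corrupt participant to all honest parties. The protocol may use an input-independent setup. Its simulator for the dummy adversary runs in time polynomial in $\lambda$ and the circuit size.

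See [16, 17] for constructions. We also use digital signatures, which follow from one-way functions and which we include in this assumption.

## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

By composition, replace each secure computation by its ideal call. Each call signs the shares that it issues, together with their labels, under a fresh key, and gives the verification key to everyone. Later calls have that key built in. A party who supplies an invalid share is named, which amounts to a rejection. Forgeries have negligible probability.

The corrupt shares of a set $W\not\subseteq C$ are uniform. The adversary's view can therefore be simulated from the messages defined in Section 4.1. Each step of this simulation takes $O(\Delta)+\mathrm{poly}(\lambda,r)$ parallel steps. Fixing all its coins and its view of Phase 1 gives a strategy. That view does not depend on $x_H$, since $J_W$ depends only on $x_W$. Given the corrupt bids, it is also independent of the scripts of the sets that contain $H$.

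Suppose that these strategies were not all $\eta$-blind for some negligible $\eta$. For each $\lambda$, hard-wire the worst coins, the state after the worst history, and the worst rule. The rule has constantly many branches. This gives a distinguisher for one puzzle that takes $3m\,(O(\Delta)+\mathrm{poly}(\lambda,r))$ parallel steps. There are only constantly many decision sequences, so a statistical difference between their distributions is detectable. This contradicts Assumption 1. ∎

### B.2 Proof of Lemma 2

Consider the audit of a marked script for $V$. Every current set contains $H$. If $K\subseteq C$, the mark therefore counts under neither rule.

Now condition on $K\not\subseteq C$ and on everything before this audit, except $K$ and its puzzles. The adversary has never seen this script, and all its notes for subsets of $C$ were empty. So $K$ is uniform among the subsets of $V$ that are not contained in $C$. Let $L$ be their number.

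For each fixed $K$, replace the content of its puzzle by $\bot$. The audit has at most $m$ steps, so this changes the probability that it ends at $K$ by at most $\eta$. Generate in advance a puzzle containing $\bot$ for every $U\subseteq V$. Let $U^*\supseteq H$ be the set at which the audit would end if every set displayed its puzzle.

The modified audit ends at $K$ exactly when $U^*=K$. Indeed, every set on a decreasing chain that ends at $K$ contains $K$, and so displays its puzzle. Since $U^*$ is independent of $K$ and is one of its $L$ possible values, this has probability $1/L$. That is also the conditional probability of $K=H$.

Apply this to the at most $m$ audits in order. The output is determined by the tentative outcome, the marks, and which of them count. ∎

### B.3 Proof of Lemma 3

We begin with $s=0$ and split $\mathrm{Out}(F)$ by the first decision.

*The first step is rejected.* For each script in (1), the first message consists of sealed scripts $Q_W(y)$ with $W\subseteq C$. One of them may contain a mark, which is then computed from $y$ and $x_W$. The distribution of this message does not depend on $x_H$. After the rejection, the play is the game for some $J_{V\setminus\{j\}}$. This part contributes at most $S\beta$.

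*The first step is accepted.* Fix $y$, and first consider the play on the unmarked script $Q_V(y)$. Let $A$ be the first set whose second step is accepted. Until then, every script run is of the form $Q_W(y)$, and all messages depend only on $y$ and $x_C$. Hence neither $A$ nor $(y^A)_C$ depends on $x_H$.

If the third step of $A$ is accepted, the outcome is $y^A$. Otherwise the play falls back on the second table of $A$. Exactly one of its entries $D_W(y^W)$ has its first step accepted, and the outcome is $y^W$. Call that site *active*.

Now compare $Q^+_{y,e}$ and $Q^-_{y,e}$ with the same sealing set $K$.

- Suppose $K\ne H$. The mark does not count. In both plays the outcome is the same function of the first $3m$ decisions, because within three steps each set either is replaced or fixes the outcome. The messages differ only in the content of one puzzle. So the two laws differ by at most $\eta$.
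- Suppose $K=H$. The mark lies inside scripts for supersets of $H$, and so do the sets that receive its puzzles. The adversary sees none of it and plays as on $Q_V(y)$. The two outcomes are equal unless $e$ is active. If it is, they are $y^A$ and $y^W$.

For the active site, $K=H$ has probability $1/c_e$. Up to $O(\eta)$, the sum over sites in (1) thus adds $\delta_{y^A}-\delta_{y^W}$ to the outcome law when there is an active site, and nothing otherwise. In both cases the total is $\delta_{y^A}$. This proves $\mathrm{imb}(F)=O(\beta+\eta)$.

Let $s\ge1$. The noise is independent across sets, and its visible part does not depend on $x_H$. Given the visible part, the entries $T_i[W]$ with $W\supseteq H$ in any one table are independent, with laws $J_W$. Since $F$ has total mass one, a rejection in the first $s$ steps leads to the game for some $J_{V\setminus\{j\}}$. If there is no such rejection, the rest of the play is the game for $F$. Averaging over the visible noise proves the lemma. ∎

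### B.4 Proof of Lemma 4

The weighted experiment is a product of signed measures of total mass one: one for $t$, one for $y$, and one for each $W$. In it, $t\ge s+3$ and $y=z$. In the factor for $W$, the tilts are weighted by $\Xi_W$. Given the tilts, entries $s+1,s+2,s+3$ are those of $\sigma$, and the other entries keep their laws $P_{W,i}$.

This factor has two properties.

(a) *Entries $1,\dots,s$ have their original joint law.* They involve no interval of $\mathcal I_s$, and each term of $\Xi_W-1$ has mean zero.

(b) *Each entry $i>s+3$ has marginal law $\delta_{D_W(z)}$.* Products of distinct signs have mean zero, and exactly one $I\in\mathcal I_s$ contains $i$. Therefore

$$\mathbb E[\Xi_WP_{W,i}]=J_W+|Z_W|\Pr[a_{W,I}=z]\,\big(\delta_{D_W(z)}-J_W\big)=\delta_{D_W(z)}.$$

By (a), the first $s+3$ tables have the same law as in $N^s\circ\delta_\sigma$. So the two games agree on all plays with a rejection in those steps. They also give the same total mass to the remaining plays. In $N^s\circ\delta_\sigma$ those plays have outcome $z$, since the table $(D_W(z))_W$ has been accepted. We show the same for the weighted experiment.

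Fix $t$, the factors for all $W\subseteq C$, and their sealing randomness. These determine the step $i>s+3$ of the first rejection, if there is one. If there is none, the outcome is $z$. Otherwise the rest of the play depends only on the entries for $W\supseteq H$ in table $i-1$, whose factors we have not fixed.

If $i-1=s+3$, these entries are $D_W(z)$. The same holds if $i-1>t$, because $Q_V(z)=D_V(z)$. In the remaining case, (b) and the product structure show that their joint law is the point mass at $(D_W(z))_{W\supseteq H}$. The outcome is $z$ in every case. ∎

### B.5 Proof of Lemma 5

Write $B=B_n$. We have $|\Xi_W|\le1+h|X|^m/\varepsilon_n$. By (2), $P_{W,i}(\tau)\ge\frac12\theta_{n-1}q^{k(\tau)}$ for every short $\tau$. Hence

$$|R_{s,\sigma}|\le\frac{B\,q^{-k(\sigma)}}{2S\Pr[t\ge s+3]}. \tag{4}$$

Since $t\ge3$, the first sum in (3) has absolute value at most $1/8$. Also $\sum_\sigma\omega_\sigma\le1/8$.

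Put $Y_s=p_s\sum_\sigma g(\sigma)R_{s,\sigma}$. Condition on $t$, $y$ and all tilts, so that the noise tables are independent. Each ratio in the innermost product of $R_{s,\sigma}$ has conditional mean one. The conditional mean of $R_{s,\sigma}$ therefore depends on $\sigma$ only through its value. Since $Q^+_{y,e}$ and $Q^-_{y,e}$ have the same value, $Y_s$ has conditional mean zero.

For $3\le s\le\ell-3$ we have $p_s/\Pr[t\ge s+3]=\alpha(1-\alpha)^{-3}\le2\alpha$. Every script in $g$ has exactly one mark, so (4) gives $|Y_s|\le\alpha B/q$. Averaging the same ratios gives $\mathbb E|Y_s|\le\alpha B$, still conditionally. By the choice of $q$,

$$\sum_s\mathbb E\,Y_s^2\le\frac{\ell\alpha^2B^2}{q}\le\frac1{1000\Lambda},\qquad |Y_s|\le\frac1{1000\Lambda}.$$

The variable $Y_s$ depends only on tables $s+1,s+2,s+3$. So the $Y_s$ in one residue class modulo 3 are conditionally independent. By Bernstein's inequality, the sum over one class exceeds $1/12$ in absolute value with probability at most $2e^{-\Lambda}$. Thus $|\rho-1|\le1/2$, except with probability $6e^{-\Lambda}$.

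Always $|\rho|\le\ell+2$, so $\mathbb E|\rho-\hat\rho|$ is negligible. Moreover, $\mathbb E\rho=1-\sum_\sigma\omega_\sigma$, which is the probability of step 2. The normalizing factor in that step is therefore $1\pm\mathrm{negl}(\lambda)$. Together with $\hat\rho\le2$, this proves the first two claims.

The probabilities of short scripts are known, so $\rho$ is efficiently computable. Step 2 can be performed by rejection sampling with $\lambda$ attempts. The recursion has constant depth $m$, so sampling takes polynomial time and has negligible total error. ∎

### B.6 Proof of Theorem 1

The protocol has $O(m\ell)$ steps of constantly many rounds each, so a suitable $\ell=\Theta(r)$ gives at most $r$ rounds. Property 1 follows from Lemmas 1 and 5, and property 2 from Figure 1.

**Fairness.** The honest bidders obtain the same tentative outcome and the same notes. Every script that is run has its value in $Z_H$, and its mark changes only the bids of expelled bidders. This gives the first condition of Definition 1.

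For the second, we show by induction on $|V|$ that $\mathrm{imb}(J_V)$ is negligible for all $V\supseteq H$. Apply Lemma 4 to (3). The terms $\omega_\sigma\delta_\sigma$ and $-\omega_\sigma R_{0,\sigma}$ cancel in $\mathrm{Out}(J_V^*)$. The base law is $\sum_sp_s\,N^s\circ\mathbb E_y\delta_{Q_V(y)}$. Hence

$$\mathrm{Out}(J_V^*)=\sum_{s\le\ell-3}p_s\,\mathrm{Out}(N^s\circ F)+\sum_{s>\ell-3}p_s\,\mathrm{Out}\big(N^s\circ\mathbb E_y\delta_{Q_V(y)}\big).$$

The second sum has mass $(1-\alpha)^{\ell-5}\le2e^{-\Lambda}$. Lemmas 3 and 5 now give

$$\mathrm{imb}(J_V^\circ)=O(\beta+\eta)+\mathrm{negl}(\lambda).$$

Next consider a mark added in step 3 of Figure 2. Fix its value, its set $K$ and its puzzles, all of which are independent of the bids. If $K\ne H$, the mark at most adds fixed strings to the first message. If $K=H$, it applies a fixed map to the pair formed by the first decision and $z_C$. Neither operation increases the imbalance, so $\mathrm{imb}(J_V)\le\mathrm{imb}(J_V^\circ)$.

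The induction has at most $m$ levels. Lemmas 1 and 2 then give the second condition of Definition 1.

**Probability of forced opening.** A puzzle is solved only if some script that is run carries a mark of its own. Let $\pi_V$ be the largest probability of this event in the game for $J_V$, over all strategies and bids. Let $\pi'=\max_{j\in V\cap C}\pi_{V\setminus\{j\}}$, with $\pi'=0$ if $V=H$. The contributions to $\pi_V$ are as follows.

- Step 3 of Figure 2 contributes $q$.
- The scripts of step 1 that contain a mark have total probability at most $q$.
- The other scripts of step 1 lead to a mark only through the initial backup table. They contribute at most $\pi'$.
- Under the base law, the first rejection leads either to the game for some $J_{V\setminus\{j\}}$ or into a table of $Q_V(y)$, which has no marks. By Lemma 5, step 2 contributes at most $3\pi'$.

Thus $\pi_V\le2q+4\pi'$, and so $\pi_V\le4^mq=\tilde O(1/r)$. Lemma 1 adds only a negligible term. This is property 3.

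With linear solving time, the cost is at most $p(\lambda,r)+\tilde O(\Delta/r)$. This is $\tilde O(\Delta/r)$, because $\Delta\ge r\,p(\lambda,r)$. ∎

### B.7 Proof of Theorem 2

Split the bidders into two sides, each of size at least $\lfloor m/2\rfloor$, with bid vectors $v_1$ and $v_2$. Fix a member of each side. Consider an honest execution with all its coins.

Let $a_t$ be the value that the member of side 1 outputs for $v_2$ if side 2 falls silent after round $t$. Call $a_t$ *fast* if side 1 takes at most $\Delta/8$ steps in total in that run, and *slow* otherwise. Define $b_t$ symmetrically. Except with negligible probability, $a_r=v_2$ and $b_r=v_1$.

A corrupt side 1 sees the round-$t$ messages of side 2 before sending its own. Within that round it can test whether $a_t$ is fast and, if so, learn it. (It tests $a_0$ in round 1.) It can then force the output $b_s$ for any $s\ge t-1$. If it never stops, side 2 outputs $v_1$. Fairness therefore gives:

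(∗) For each such stopping rule, the probability that side 1 stops and side 2 outputs a value other than $v_1$ is independent of $v_2$, up to a negligible term.

The symmetric statement also holds. Let $\pi$ be the largest probability of more than $\Delta/8$ honest steps, over all bids, the honest execution, and the attacks used below. Falling silent after a fixed round shows that each $a_t$ and $b_t$ is slow with probability at most $\pi$. We omit negligible terms from now on.

**The general bound.** Draw $v_1$ and $v_2$ independently and uniformly from two-element sets. Map any output outside the relevant set to one of its elements. Let $|s-t|\le1$. For both values $v$, apply (∗) to the rule "force $b_s$ if $a_t$ is fast and equals $v$". Summing gives

$$\Pr[a_t\text{ fast},\ a_t=v_2,\ b_s\ne v_1]=\Pr[a_t\text{ fast},\ a_t\ne v_2,\ b_s\ne v_1].$$

So $2\Pr[a_t\ne v_2,\ b_s\ne v_1]$ is within $\pi$ of $\Pr[b_s\ne v_1]$. By symmetry, it is also within $\pi$ of $\Pr[a_t\ne v_2]$. These two error probabilities thus differ by at most $2\pi$.

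The output $b_0$ is independent of $v_1$, so its error probability is $1/2$. Along the $r$ links of the sequence $b_0,a_1,b_2,\dots$, the error probability falls to zero. Hence $2\pi r\ge1/2$.

**The bound for large auctions.** Draw $v_1$ and $v_2$ independently and uniformly from sets of size $M=|X|^{\lfloor m/2\rfloor}$. Let $\tau_1$ be the first $t$ at which $a_t$ is fast and correct, and define $\tau_2$ likewise. Both exist except with probability $\pi$, since $a_r$ and $b_r$ are correct.

Suppose $\tau_1\le\tau_2$. Then one of three events occurs.

- We have $\tau_1=0$. This has probability at most $1/M$, since $a_0$ is independent of $v_2$.
- The output $b_{\tau_1-1}$ is slow. This has probability at most $\pi$, since an adversary with $v_2$ hard-wired can force this output.
- The output $b_{\tau_1-1}$ is wrong. For each $v$, consider the rule "at the first $t\ge1$ with $a_t$ fast and equal to $v$, force $b_{t-1}$". By (∗), its probability of causing a wrong output when $v_2=v$ is the same as when $v_2$ is a fixed vector $v^*$. The latter is at most $\Pr[v\in\{a_1,\dots,a_r\}\mid v_2=v^*]$. The average of this over $v$ is at most $r/M$.

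The case $\tau_2\le\tau_1$ is symmetric. Therefore $1\le3\pi+2(r+1)/M$, which gives $\pi\ge1/6$ when $r+1\le M/4$. ∎

## C Related Work

**Sealed-bid Auctions and Timed Commitments.** Riggs [3], Cicada [4] and the protocol of Li et al. [5] use timed commitments so that bids cannot be withheld. Our question comes from the study of opening costs in [5]. Batchable puzzles [6] and delay encryption [7] make one sequential computation serve all bids. Deposits can deter withholding or shift its cost [3, 20]. None of these methods prevents a determined bidder from causing an opening where forced opening is used.

**Partial Fairness.** Cleve [8] proved the $\Omega(1/r)$ bound on the bias of coin flipping. The first part of Theorem 2 adapts his round-by-round argument to honest work. The second part adapts the large-domain attack of Gordon and Katz [10]. We take the hidden release round from [9, 10], secret-shared backups for subsets from [11], and backups that are themselves protocols from [12, 13]. All these protocols have non-negligible error. For a constant number $m>3$ of parties and unrestricted coalitions, the bias in [13] is about $r^{-1/2-1/(2^{m-1}-2)}$. Our construction does not use them as subroutines.

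**Fairness from Time.** Gradual release [2, 21] lets an honest party recover the output with work comparable to the adversary's. Timed primitives also give partial fairness for general functions [22, 23]. Bonneau et al. [24] show that fair coin flipping with a dishonest majority requires delay functions. Our results concern how often the delay must actually be computed.

**Dyadic Noise.** Attaching the tilts to dyadic intervals is borrowed from the binary-tree mechanism for private counting [18, 19]. Each step lies in few intervals, and each suffix is a union of few intervals. This is what keeps the weights $\Xi_W$ polylogarithmic.
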